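\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}{Lemma}[section]

\newcommand{\norm}[1]{\left\| #1\right\|}
\newcommand{\bm}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Ys}{\mathcal{Y}}
\newcommand{\Us}{\mathcal{U}}
\newcommand{\ip}[1]{\left\langle #1 \right\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Gram}{\operatorname{Gram}}

\numberwithin{equation}{section}

\begin{document}
\title[Dissipation threshold of the BFN method]{The dissipation threshold of back and forth nudging for wave systems with constant damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study back and forth nudging with colocated feedback and vanishing, non-summable gains for the system $\ddot u+\epsilon\dot u+Lu=0$, where $L$ is self-adjoint with compact resolvent and lowest eigenvalue $\lambda_1>0$. The velocity is measured on $[0,T]$ through a bounded operator for which the system is exactly observable. If the feedback is multiplied by a positive continuous function $k(t)$, the method converges for every such measurement provided that $\epsilon^2/4\le\lambda_1+\tau_k^{-2}$. Here $\tau_k$ depends only on $k$ and $T$, and equals $T/\pi$ for $k=1$. The limit minimizes the output error with weight $k(t)e^{\epsilon t}$. In particular, the discounting factor $e^{-\epsilon t}$, proposed by Aalto as an approximation, produces no bias for these measurements. The condition is also necessary when the distinct eigenvalues of $L^{1/2}$ have upper density greater than $T/\pi$. In the class of three-dimensional heterogeneous media it cannot be improved even for local measurements.
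\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the recovery of the initial state of a damped vibrating system from noisy measurements on a time interval $[0,T]$. The \emph{back and forth nudging} (BFN) method of Auroux and Blum \cite{AB05} does this by running an observer across the interval repeatedly, in alternating directions. For skew-adjoint generators, Aalto \cite{Aalto} showed that colocated feedback with suitably decreasing gains leads to the initial state that minimizes the output error. For a slightly dissipative generator $A$ he obtained the same conclusion after multiplying the feedback by $e^{At}e^{A^*t}$.

This operator is expensive to apply. For the wave equation $u_{tt}=\Delta u-\epsilon u_t$, Aalto therefore replaced it by the scalar $e^{-\epsilon t}$. He proved convergence for small $\epsilon$ and gave two upper bounds for the bias caused by the replacement. His smallness assumption implies
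\begin{equation}\label{eq:old}
\epsilon<\frac{\delta}{\norm{C}^2T^2},
\end{equation}
where $C$ is the output operator and $\delta$ is the observability constant. A poorly observable system is thus allowed almost no dissipation. We ask how much dissipation a scalar multiple $k(t)C^*$ of the colocated feedback really tolerates, and what it converges to.

We answer this for bounded, exactly observable measurements of either the velocity or the displacement. The answer involves neither $\delta$ nor $C$. Let $\lambda_1$ be the lowest eigenvalue of the spatial operator. In Section~\ref{sec:conv} we show that the method converges whenever
\begin{equation}\label{eq:threshold}
\frac{\epsilon^2}{4}\le\lambda_1+\frac1{\tau_k^2},
\end{equation}
where $\tau_k$ is the smallest norm in an explicit one-parameter family of operators acting on functions of time. For $k=1$ the condition reads $\epsilon^2/4\le\lambda_1+\pi^2/T^2$. For every $k$ it includes all underdamped and critically damped systems, and some overdamped ones. The limit minimizes the output error with the weight $k(t)e^{\epsilon t}$. Hence, for these measurements, the bias estimated in \cite[Theorems~4.1 and~4.2]{Aalto} is exactly zero.

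In Section~\ref{sec:div} we prove the converse when the distinct undamped eigenfrequencies have upper density greater than $T/\pi$. If \eqref{eq:threshold} fails, the method then diverges for some measurement, and this measurement can be chosen to determine the whole velocity field. The density assumption holds for every $T$ for Dirichlet Laplacians with bounded eigenvalue multiplicities in dimension two or higher. In Section~\ref{sec:wave} we evaluate or estimate $\tau_k$ for three choices of $k$. We also show that, in the class of three-dimensional heterogeneous media, \eqref{eq:threshold} remains optimal for local measurements $y=b(x)u_t$.

All Hilbert spaces are real and separable. They are complexified when spectra are discussed, and inner products are then linear in the first argument. We write $\mathcal L(\mathcal H_1,\mathcal H_2)$ for the space of bounded operators from $\mathcal H_1$ to $\mathcal H_2$, and $L^2_w$ for the $L^2$-space with weight $w$.

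\section{Problem setup and the discounted observers}\label{sec:setup}

Let $L$ be a self-adjoint operator with compact resolvent on a Hilbert space $\Us$, with distinct eigenvalues $0<\lambda_1<\lambda_2<\cdots$. Let $\epsilon\ge0$ and $B\in\mathcal L(\Us,\Ys)$. With $\Lambda=L^{1/2}$ and $z=(\Lambda u,\dot u)\in\Xs:=\Us\times\Us$, the equation $\ddot u+\epsilon\dot u+Lu=0$ with output $B\dot u$ is described by
\[
A=\bm{0&\Lambda\\-\Lambda&-\epsilon I},\qquad C=\bm{0&B}.
\]
Given a known load $f\in L^1(0,T;\Xs)$, let $z[x]$ be the solution of $\dot z=Az+f$, $z(0)=x$. The measurement $y$ can be any element of $L^2(0,T;\Ys)$, so no noise model is needed. The system is called \emph{exactly observable} if $\int_0^T\norm{Ce^{At}x}^2dt\ge\delta\norm x^2$ for some $\delta>0$ and all $x\in\Xs$.

Fix a continuous function $k>0$ on $[0,T]$. Starting from a guess $x_0\in\Xs$, the $j$th iteration consists of solving
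\begin{equation}\label{eq:fwd}
\begin{cases}
\dot z_j^+(t)=Az_j^+(t)+f(t)+\kappa_jk(t)C^*\big(y(t)-Cz_j^+(t)\big),\\
z_j^+(0)=x_{j-1},
\end{cases}
\end{equation}
and
\begin{equation}\label{eq:bwd}
\begin{cases}
\dot z_j^-(t)=-Az_j^-(t)-f(T-t)+\kappa_jk(T-t)C^*\big(y(T-t)-Cz_j^-(t)\big),\\
z_j^-(0)=z_j^+(T).
\end{cases}
\end{equation}
The new estimate is $x_j=z_j^-(T)$. The gains are always assumed to satisfy
\begin{equation}\label{eq:gains}
\kappa_j>0,\qquad \kappa_j\to0,\qquad \sum_{j=1}^\infty\kappa_j=\infty.
\end{equation}
For an exactly observable system, the cost function
\[
J_k(x):=\frac12\int_0^Tk(t)e^{\epsilon t}\norm{y(t)-Cz[x](t)}^2dt
\]
has a unique minimizer $x^o$. For $k(t)=e^{-\epsilon t}$ this is the ordinary least squares estimate. We say that the method \emph{diverges} if, for every $f$, $y$ and every gain sequence \eqref{eq:gains}, the sequence $(x_j)$ is unbounded for all $x_0$ in a dense $G_\delta$ subset of $\Xs$.

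To define $\tau_k$, we move the origin of time to the middle of the interval. Put $\ell=T/2$ and $w(t)=k(t+\ell)$ for $|t|\le\ell$. Denoting the even and odd parts of $g\in L^2_w(-\ell,\ell)$ by $g_e$ and $g_o$, we set
\begin{equation}\label{eq:tau}
(R_\theta g)(t):=\int_0^tg_e(s)\,ds+\theta g_o(t),\qquad
\tau_k:=\min_{\theta\in\mathbb R}\norm{R_\theta}_{L^2_w\to L^2_w}.
\end{equation}
The minimum exists because $\norm{R_\theta}\ge|\theta|$. These operators are relevant because they preserve the solution space of $\ddot\varphi+\omega^2\varphi=0$ for every $\omega\in\mathbb C$:
\begin{equation}\label{eq:Rmodes}
R_\theta\cos\omega t=\frac{\sin\omega t}{\omega},\qquad
R_\theta\frac{\sin\omega t}\omega=\theta\,\frac{\sin\omega t}\omega .
\end{equation}

The infinite-dimensional theory of the BFN method goes back to Ramdani \emph{et al.} \cite{RTW}, who assume that stabilizing feedbacks are available in both time directions. Colocated feedback for skew-adjoint generators is treated by Ito \emph{et al.} \cite{IRT} and, without exact observability, by Haine \cite{Haine}. The effect of small gains has a classical counterpart in the strong underrelaxation of Kaczmarz's method, studied by Censor \emph{et al.} \cite{CEG}. The work closest to ours is \cite{Aalto}, and our Lemma~\ref{lma:cycle} builds on the small gain expansion used there. The results of \cite{Aalto} also allow other forms of dissipation and outputs that mix displacement and velocity, which we do not treat. For time reversal from boundary data in attenuating media, Homan \cite{Homan} proves convergence of a Neumann series for small damping, and Palacios \cite{Palacios} removes the smallness by modifying the backward equation. Farhat \emph{et al.} \cite{FTV} show that BFN can fail for dissipative systems because different solutions have the same sparse observations. The failure found below occurs in exactly observable systems whose backward evolution is well posed.

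\section{Results}\label{sec:results}

We begin with two lemmas that reduce the problem to locating the spectrum of one operator. Put
\[
\gamma=\frac\epsilon2,\qquad
A_0=A+\gamma I=\bm{\gamma I&\Lambda\\-\Lambda&-\gamma I},\qquad
P_0=\bm{I&0\\-2\gamma\Lambda^{-1}&I}.
\]
The operator $P_0$ is boundedly invertible, and $P_0-I$ is compact. The first lemma explains the absence of bias.

\begin{lma}\label{lma:inter}
For all $t\in\mathbb R$ we have $e^{-A_0t}C^*=P_0e^{A_0^*t}C^*$. Consequently,
\begin{equation}\label{eq:grad}
\int_0^Tk(t)e^{-At}C^*\big(y(t)-Cz[x](t)\big)dt=-P_0\nabla J_k(x).
\end{equation}
\end{lma}

\begin{proof}
On the finite-dimensional subspace of $\Xs$ associated with any eigenvalue of $L$,
\[
-A_0P_0=\bm{\gamma I&-\Lambda\\ \Lambda-2\gamma^2\Lambda^{-1}&\gamma I}=P_0A_0^*.
\]
Hence $e^{-A_0t}P_0=P_0e^{A_0^*t}$ on $\Xs$. Since $P_0C^*=C^*$, the first claim follows. It can be rewritten as $e^{-At}C^*=e^{\epsilon t}P_0e^{A^*t}C^*$, which gives \eqref{eq:grad}.
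\end{proof}

Now define
\[
G:=\int_{-\ell}^\ell w(t)e^{A_0^*t}C^*Ce^{A_0t}dt,\qquad H:=P_0G.
\]
Exact observability is equivalent to coercivity of $G$. In that case $H$ is an invertible compact perturbation of a coercive self-adjoint operator. Every point of its spectrum in the closed left half-plane is therefore an isolated eigenvalue.

\begin{lma}\label{lma:cycle}
Assume that the system is exactly observable.
\begin{itemize}
\item[(i)] If the spectrum of $H$ lies in the open right half-plane, then $x_j\to x^o$ strongly for every $x_0$.
\item[(ii)] If $H$ has an eigenvalue with negative real part, then the method diverges.
\end{itemize}
\end{lma}

\begin{proof}
Let $\chi=y-Cz[x^o]$ and $\xi_j=e^{A\ell}(x_j-x^o)$. Write
\[
z_j^+(t)=z[x^o](t)+e^{A(t-\ell)}\xi^+(t),\qquad
z_j^-(T-t)=z[x^o](t)+e^{A(t-\ell)}\xi^-(t).
\]
Then \eqref{eq:fwd} and \eqref{eq:bwd} become
\[
\pm\dot\xi^\pm(t)=\kappa_jk(t)e^{-A(t-\ell)}C^*\big(\chi(t)-Ce^{A(t-\ell)}\xi^\pm(t)\big),
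\]
with $\xi^+(0)=\xi_{j-1}$, $\xi^-(T)=\xi^+(T)$ and $\xi^-(0)=\xi_j$. These linear equations have bounded coefficients, so their solutions can be expanded in powers of $\kappa_j$. The first order contribution of $\chi$ vanishes by \eqref{eq:grad}. By Lemma~\ref{lma:inter}, we also have $\int_{-\ell}^\ell w(t)e^{-At}C^*Ce^{At}dt=H$. Thus
\[
\xi_j=M_j\xi_{j-1}+r_j,\qquad M_j=I-2\kappa_jH+\mathcal O(\kappa_j^2),\qquad r_j=\mathcal O(\kappa_j^2),
\]
where $M_j$ and $r_j$ do not depend on $x_0$. Each $M_j$ is a product of two invertible evolution operators.

(i) The form $W(\xi)=\int_0^\infty\norm{e^{-Ht}\xi}^2dt$ is the square of an equivalent norm, and
\[
W(M_j\xi)=W(\xi)-\big(2\kappa_j+\mathcal O(\kappa_j^2)\big)\norm\xi^2 .
\]
Hence $\varepsilon_j=W(\xi_j)^{1/2}$ satisfies $\varepsilon_j\le(1-c\kappa_j)\varepsilon_{j-1}+\mathcal O(\kappa_j^2)$ for some $c>0$ and all large $j$. Given $\eta>0$, we eventually have $\varepsilon_j-\eta\le(1-c\kappa_j)(\varepsilon_{j-1}-\eta)$. By \eqref{eq:gains}, $\limsup\varepsilon_j\le\eta$.

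(ii) Choose $\alpha>0$ so that $H_\alpha=H+\alpha I$ has no spectrum on the imaginary axis but has some to the left of it. Let $\Pi_-$ and $\Pi_+$ be its Riesz projections for the left and right half-planes, and put
\[
W(\xi)=\int_0^\infty\Big(\norm{e^{H_\alpha t}\Pi_-\xi}^2-\norm{e^{-H_\alpha t}\Pi_+\xi}^2\Big)dt .
\]
The derivative of $W$ at $\xi$ in the direction $-H_\alpha\xi$ is $\norm{\Pi_-\xi}^2+\norm{\Pi_+\xi}^2\ge\frac12\norm\xi^2$. Therefore $W(M_j\xi)\ge(1+4\alpha\kappa_j)W(\xi)$ for all $\xi$ once $j$ is large. Since $W$ takes positive values and the $M_j$ are invertible, the products $M_j\cdots M_1$ are unbounded. It follows that each of the closed sets $\{x_0:\sup_j\norm{x_j}\le n\}$ has empty interior, and Baire's theorem applies.
\end{proof}

The eigenvalue problem for $H$ is easier to handle in other coordinates. Let $\Us_-$ be the completion of $\Us$ for the inner product $(q,q')=\ip{L^{-1}q,q'}$, with norm $|\cdot|$. We represent $x=(v_1,v_2)\in\Xs$ by
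\[
p=v_2\in\Us,\qquad q=-\Lambda v_1-\gamma v_2\in\Us_- .
\]
This identifies $\Xs$ with $\Us\times\Us_-$. For $\lambda>0$ and $\omega^2=\lambda-\gamma^2$, write $c_\lambda(t)=\cos\omega t$ and $s_\lambda(t)=\omega^{-1}\sin\omega t$, with $s_\lambda(t)=t$ if $\omega=0$. Since $A_0^2$ acts as $\gamma^2I-L$ in both components,
\[
g_x(t):=Ce^{A_0t}x=B\big(c_L(t)p+s_L(t)q\big).
\]
The equation $Hx=\zeta x$ is equivalent to
\begin{equation}\label{eq:eig}
\ip{g_x,g_{x'}}_{L^2_w}=\zeta\,\Xi(x,x')\qquad\text{for all }x',
\end{equation}
where $\Xi(x,x'):=\ip{P_0^{-1}x,x'}$. Substituting $v_1=-\Lambda^{-1}(q+\gamma p)$ gives
\begin{equation}\label{eq:Xi}
\Xi(x,x')=\ip{p,p'}-\gamma^2(p,p')+(q,q')+\gamma(p,q')-\gamma(q,p').
\end{equation}

Consider a single mode, that is, let $p$ and $q$ be multiples of one unit eigenvector of $L$ with eigenvalue $\lambda$. The matrix $\Xi_\lambda$ of $\Xi$ on this plane satisfies
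\[
\Xi_\lambda=\frac1\lambda\bm{\lambda-\gamma^2&-\gamma\\ \gamma&1},\qquad
\Xi_\lambda^{-1}=\bm{1&\gamma\\-\gamma&\lambda-\gamma^2}.
\]
For a real symmetric positive definite $2\times2$ matrix $\Gamma$, we thus have
\begin{equation}\label{eq:trace}
\det(\Xi_\lambda^{-1}\Gamma)>0,\qquad
\tr(\Xi_\lambda^{-1}\Gamma)=\Gamma_{11}+(\lambda-\gamma^2)\Gamma_{22}.
\end{equation}
Let $\Gamma_\lambda$ be the Gram matrix of $c_\lambda$ and $s_\lambda$ in $L^2_w$. For $\Gamma=\Gamma_\lambda$, the trace in \eqref{eq:trace} equals $\int w\,dt>0$. Hence
\begin{equation}\label{eq:single}
\text{both eigenvalues of $\Xi_\lambda^{-1}\Gamma_\lambda$ have positive real part.}
\end{equation}

This settles the case $B=I$, in which the modes decouple. In the original coordinates, the $2\times2$ blocks of $G$ are then positive definite. By the Riemann--Lebesgue lemma they tend to $\frac12\big(\int w\,dt\big)I$ as $\lambda\to\infty$. So the system is exactly observable for $B=I$, and hence for every boundedly invertible $B$. For $B=I$, \eqref{eq:single} shows that the spectrum of $H$ lies in the open right half-plane, whatever the value of $\epsilon$. Divergence can only come from the coupling of modes by the measurement.

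\subsection{Convergence up to the threshold}\label{sec:conv}

We shall control this coupling by testing \eqref{eq:eig} with $R_\theta g_x$. The inequality in the next lemma is an instance of the known fact that an operator satisfying a quadratic equation has an elliptical numerical range; see Tso and Wu \cite{TW}. For $0<t<\ell$, put
\[
w_+(t)=w(t)+w(-t),\qquad d(t)=\frac{w(t)-w(-t)}{w_+(t)},
\]
and define $Z_\theta:L^2_{w_+(1-d^2)}(0,\ell)\to L^2_{w_+}(0,\ell)$ by
\[
(Z_\theta h)(t)=\int_0^th(s)\,ds-\theta d(t)h(t).
\]

\begin{lma}\label{lma:ellipse}
We have $\norm{R_\theta}^2=\theta^2+\norm{Z_\theta}^2>\theta^2$. For every nonzero $g\in L^2_w(-\ell,\ell;\Ys)$, the number $\upsilon=2\ip{g,R_\theta g}/\norm g^2-\theta$ satisfies
\begin{equation}\label{eq:ellipse}
\frac{(\re\upsilon)^2}{\norm{R_\theta}^2}+\frac{(\im\upsilon)^2}{\norm{R_\theta}^2-\theta^2}\le1 .
\end{equation}
\end{lma}

\begin{proof}
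The map $g\mapsto(g_1,g_2)=(g_o+dg_e,g_e)$ is unitary from $L^2_w(-\ell,\ell)$ onto $L^2_{w_+}(0,\ell)\times L^2_{w_+(1-d^2)}(0,\ell)$. It turns $R_\theta$ into $\left[\begin{smallmatrix}\theta I&Z_\theta\\0&0\end{smallmatrix}\right]$, which gives the formula for the norm. Applying $Z_\theta$ to the indicator function of $(0,\ell/2)$ shows that $Z_\theta\ne0$. The norms of $R_\theta$ and $Z_\theta$ are the same on $\Ys$-valued functions.

Let $\norm g=1$. Write $\norm{g_1}^2-\norm{g_2}^2=n_0$ and $2\ip{g_1,Z_\theta g_2}=\norm{Z_\theta}(n_1+in_2)$ with real $n_1,n_2$. Then $n_0^2+n_1^2+n_2^2\le1$ and
\[
\upsilon=\theta n_0+\norm{Z_\theta}n_1+i\norm{Z_\theta}n_2 .
\]
By the Cauchy--Schwarz inequality, $(\re\upsilon)^2\le\norm{R_\theta}^2(n_0^2+n_1^2)$, and \eqref{eq:ellipse} follows.
\end{proof}

We can now prove the first main result.

\begin{thm}\label{thm:conv}
Assume that $\epsilon^2/4\le\lambda_1+\tau_k^{-2}$. Let $B\in\mathcal L(\Us,\Ys)$ be such that the system is exactly observable, and let the gains satisfy \eqref{eq:gains}. Then, for every $y\in L^2(0,T;\Ys)$ and every $x_0\in\Xs$, the estimates $x_j$ converge strongly to the minimizer of $J_k$. For $k(t)=e^{-\epsilon t}$, the limit is the minimizer of the unweighted output error.
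\end{thm}

\begin{proof}
Write $\tau=\tau_k$ and fix $\theta$ with $\norm{R_\theta}=\tau$. We first show that $H$ has no spectrum on the imaginary axis. Otherwise $Hx=\zeta x$ for some $x\ne0$ and some imaginary $\zeta$. Let $x$ have coordinates $p,q$, and put
\[
g=g_x,\qquad m=|q|,\qquad (q,p)=\alpha+i\beta .
\]
By \eqref{eq:eig} and \eqref{eq:Xi},
\[
0<\norm g^2=\zeta\big(\norm p^2-\gamma^2|p|^2+m^2-2i\gamma\beta\big).
\]
The bracket must be imaginary and nonzero. Thus $\gamma\beta\ne0$, and we may normalize $|p|=1$. Then $\norm g^2=-2i\gamma\beta\zeta$ and
\begin{equation}\label{eq:chain}
0<\alpha^2+\beta^2\le m^2=\gamma^2-\norm p^2\le\gamma^2-\lambda_1\le\tau^{-2}.
\end{equation}

By \eqref{eq:Rmodes}, we have $R_\theta g=g_{x'}$, where $x'$ has coordinates $p'=0$ and $q'=p+\theta q$. With this test vector, \eqref{eq:eig} gives
\[
\ip{g,R_\theta g}=\zeta\,(q+\gamma p,\,p+\theta q)=\zeta\big(X+i(1-\gamma\theta)\beta\big),
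\]
where $X:=\gamma+\theta m^2+(1+\gamma\theta)\alpha$. The number in Lemma~\ref{lma:ellipse} is therefore
\[
\upsilon=-\frac1\gamma+i\,\frac X{\gamma\beta},
\]
and \eqref{eq:ellipse} becomes $X^2\le(\gamma^2-\tau^{-2})(\tau^2-\theta^2)\beta^2$. On the other hand, direct expansion shows that
\[
X^2=(\gamma^2-m^2)(m^{-2}-\theta^2)(m^2-\alpha^2)
+\Big((1+\gamma\theta)m+(\gamma+\theta m^2)\frac\alpha m\Big)^2 .
\]
Consequently,
\begin{equation}\label{eq:three}
(\gamma^2-m^2)(m^{-2}-\theta^2)(m^2-\alpha^2)\le(\gamma^2-\tau^{-2})(\tau^2-\theta^2)\beta^2 .
\end{equation}

By \eqref{eq:chain} and $\tau>|\theta|$, each factor on the left of \eqref{eq:three} is positive and at least as large as the corresponding factor on the right. The last two factors on the right are positive too. Hence corresponding factors coincide, that is, $\alpha^2+\beta^2=m^2=\tau^{-2}$. Now \eqref{eq:chain} gives $\norm p^2=\lambda_1|p|^2$, so $Lp=\lambda_1p$. Moreover, $|(q,p)|=|q|\,|p|$, so $q$ is a multiple of $p$. Thus $x$ belongs to the single mode with eigenvector $e=p/\norm p$, and $Be\neq0$ because $g\ne0$. Testing \eqref{eq:eig} within this mode shows that $\zeta/\norm{Be}^2$ is an eigenvalue of $\Xi_{\lambda_1}^{-1}\Gamma_{\lambda_1}$. This contradicts \eqref{eq:single}.

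To exclude the left half-plane, consider the measurement operators
\[
B_\sigma=\big((1-\sigma)B^*B+\sigma I\big)^{1/2},\qquad 0\le\sigma\le1 .
\]
The corresponding operators $G(\sigma)$ and $H(\sigma)$ are affine in $\sigma$, and $H(0)=H$. Since $G(0)$ and $G(1)$ are coercive, so is every $G(\sigma)$. By the first part of the proof, no $H(\sigma)$ has spectrum on the imaginary axis. The Riesz projection of $H(\sigma)$ for the left half-plane is therefore norm continuous in $\sigma$. It vanishes at $\sigma=1$, hence also at $\sigma=0$. Lemma~\ref{lma:cycle}(i) completes the proof.
\end{proof}

\subsection{Divergence beyond the threshold}\label{sec:div}

The idea of the converse is that convergence for all measurements forces the existence of a certain contraction on $L^2_w$, and that this contraction has to be a multiple of some $R_\theta$. We call a subset of $\mathbb C$ a \emph{uniqueness set} if no entire function $F\not\equiv0$ satisfying
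\begin{equation}\label{eq:growth}
|F(\omega)|\le \mathrm{const}\cdot(1+|\omega|)^2e^{\ell|\im\omega|}
\end{equation}
vanishes on it.

\begin{lma}\label{lma:matrix}
Let $0<\lambda_1<\lambda_2<\cdots$ be any sequence with $\gamma^2-\lambda_1>\tau_k^{-2}$, and put $\omega_j=\sqrt{\lambda_j-\gamma^2}$. Assume that both $\{\omega_j:j\text{ odd}\}$ and $\{\omega_j:j\text{ even}\}$ are uniqueness sets. Then there exist $N$ and a real symmetric positive definite $N\times N$ matrix $D$ such that, for $L=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ and $B=D^{1/2}$, the operator $H$ has an eigenvalue with negative real part.
\end{lma}

\begin{proof}
Write $c_j=c_{\lambda_j}$, $s_j=s_{\lambda_j}$ and $\mu=\sqrt{\gamma^2-\lambda_1}$. Let $E_j$ be the real span of $c_j$ and $s_j$. For $\psi\in E_1\times\dots\times E_N$, denote by $\Gram(\psi)$ the Gram matrix of $\psi_1,\dots,\psi_N$ in $L^2_w$. If $\psi_j=p_jc_j+q_js_j$, then the state $x$ with coordinates $p,q$ satisfies $\norm{g_x}^2=\tr(D\Gram(\psi))$. Let $\mathsf G$ be the matrix of this positive definite form in the variables $p_1,q_1,\dots,p_N,q_N$. Its Schur complement $\Gamma$ on the first mode is the matrix, in the basis $c_1,s_1$, of the form
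\[
Q_D(\phi)=\min\big\{\tr(D\Gram(\psi)):\psi_1=\phi\big\},\qquad\phi\in E_1.
\]

\emph{Step 1.} It suffices to find $N$ and $D$ with
\begin{equation}\label{eq:goal}
Q_D(c_1)<Q_D(\mu s_1).
\end{equation}
Indeed, $\Xi_{\lambda_1}^{-1}\Gamma$ then has negative trace by \eqref{eq:trace}, so it has an eigenvalue with negative real part, and so has its inverse. Multiply the first row and the first column of $D$ by $\eta>0$. This replaces $\mathsf G$ by $S_\eta\mathsf GS_\eta$, where $S_\eta=\operatorname{diag}(\eta,\eta,1,\dots,1)$. As $\eta\to0$, the matrix of the resulting operator $\eta^2H^{-1}$ satisfies
\[
\eta^2S_\eta^{-1}\mathsf G^{-1}S_\eta^{-1}\big(\Xi_{\lambda_1}\oplus\dots\oplus\Xi_{\lambda_N}\big)
\longrightarrow\Gamma^{-1}\Xi_{\lambda_1}\oplus0 .
\]
Hence $H$ has an eigenvalue with negative real part for small $\eta$.

\emph{Step 2.} Suppose that \eqref{eq:goal} never holds. Let $\varphi_j=c_j$ for odd $j$ and $\varphi_j=s_j$ for even $j$. For fixed $N$, consider the set of symmetric matrices
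\[
\mathcal K=\big\{\Gram(\psi)+S:\ \psi\in E_1\times\dots\times E_N,\ \psi_1=\mu s_1,\ S\ge0\big\}.
\]
It is convex, because $\|\sum v_j\psi_j\|^2$ is convex in $\psi$ for each $v\in\mathbb R^N$. It is closed, because a bound on the diagonal of $\Gram(\psi)+S$ confines $\psi$ to a compact set.

We claim that $\Phi=\Gram(\varphi_1,\dots,\varphi_N)$ belongs to $\mathcal K$. If not, the separation theorem gives a symmetric $D$ with
\[
\tr(D\Phi)<\inf_{K\in\mathcal K}\tr(DK).
\]
Since $S\ge0$ is arbitrary, $D\ge0$. Adding a small positive multiple of $I$ makes $D$ positive definite and preserves the inequality, as all $K\in\mathcal K$ are nonnegative. The left side is then at least $Q_D(c_1)$ and the right side equals $Q_D(\mu s_1)$. This is \eqref{eq:goal}, so the claim follows.

We have thus found $\psi_j\in E_j$ with $\psi_1=\mu s_1$ and $\Gram(\psi)\le\Phi$. The map $\varphi_j\mapsto\psi_j$, extended by zero on the orthogonal complement of $\varphi_1,\dots,\varphi_N$, is a contraction on $L^2_w$. Let $N\to\infty$ along a subsequence that converges in the weak operator topology. The limit is a real operator $R$ with
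\begin{equation}\label{eq:R}
\norm R\le1,\qquad Rc_1=\mu s_1,\qquad R\varphi_j\in E_j\quad\text{for all }j.
\end{equation}

\emph{Step 3.} For $h\in C_c^\infty(-\ell,\ell)$, the entire function
\[
F(\omega)=\int_{-\ell}^\ell\big(R\cos(\omega\,\cdot)\big)(t)\,\big(h''(t)+\omega^2h(t)\big)dt
\]
satisfies \eqref{eq:growth} and vanishes at $\omega_j$ for odd $j$. Hence $F\equiv0$. The even indices give the same conclusion with $\omega^{-1}\sin\omega t$ in place of $\cos\omega t$. So $R$ preserves the solution space of $\ddot\varphi+\omega^2\varphi=0$ for every $\omega\in\mathbb C$, and we can write
\begin{align*}
R\cos\omega t&=a_{11}(\omega)\cos\omega t+a_{21}(\omega)\frac{\sin\omega t}\omega,\\
R\frac{\sin\omega t}\omega&=a_{12}(\omega)\cos\omega t+a_{22}(\omega)\frac{\sin\omega t}\omega .
\end{align*}
The two basis functions are entire and even in $\omega$, and they are linearly independent for each $\omega$. The coefficients are therefore entire and even.

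The operator $R$ is also bounded on the unweighted space $L^2(-\ell,\ell)$. There $\cos\omega t$ and $\sin\omega t$ are orthogonal, with squared norms
\[
\frac{\sinh(2\ell\im\omega)}{2\im\omega}\pm\frac{\sin(2\ell\re\omega)}{2\re\omega}.
\]
The ratio of these two numbers tends to $1$ as $|\omega|\to\infty$. It follows that $a_{11}$ and $a_{22}$ are bounded, $a_{12}=\mathcal O(|\omega|^{-1})$, and $a_{21}=\mathcal O(|\omega|)$. By Liouville's theorem and evenness, all four coefficients are real constants, and $a_{12}=0$. By \eqref{eq:R}, $a_{11}=0$ and $a_{21}=\mu$. Comparison with \eqref{eq:Rmodes} now shows that $R=\mu R_\theta$ with $\theta=a_{22}/\mu$. Thus $\mu\tau_k\le\norm R\le1$, contrary to the assumption.
\end{proof}

\begin{thm}\label{thm:div}
Let $\mathcal N(r)$ be the number of distinct eigenvalues of $L$ in $(0,r^2]$, and assume that
\begin{equation}\label{eq:density}
\limsup_{r\to\infty}\frac{\mathcal N(r)}r>\frac T\pi .
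\end{equation}
If $\epsilon^2/4>\lambda_1+\tau_k^{-2}$, then there is a boundedly invertible operator $B$ on $\Us$, with $B-I$ of finite rank, for which the system is exactly observable and the method diverges. Thus, under \eqref{eq:density}, the method converges for all bounded, exactly observable velocity measurements if and only if \eqref{eq:threshold} holds.
\end{thm}

\begin{proof}
We use the theorem of Cartwright and Levinson \cite[Lecture~17]{Levin} in the following form. If $F\not\equiv0$ is entire of exponential type at most $\ell$ and $\int_{\mathbb R}(1+x^2)^{-1}\log^+|F(x)|\,dx<\infty$, then $F$ has at most $\ell r/\pi+o(r)$ zeros in $(0,r)$. By \eqref{eq:density}, the real $\omega_j$ with odd index have upper density greater than $T/(2\pi)=\ell/\pi$, and so do those with even index. Both sets are therefore uniqueness sets, and Lemma~\ref{lma:matrix} applies.

Take unit eigenvectors $e_1,\dots,e_N$ for $\lambda_1,\dots,\lambda_N$. Let $B$ act as $D^{1/2}$ on their span and as the identity on its orthogonal complement. The operator $H$ of Lemma~\ref{lma:matrix} is then a direct summand of the present one, and Lemma~\ref{lma:cycle}(ii) gives the result.
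\end{proof}

Theorems~\ref{thm:conv} and~\ref{thm:div} hold unchanged for displacement measurements, that is, for $C=\bm{B&0}$. The unitary map $(v_1,v_2)\mapsto(-v_2,v_1)$ turns this operator into $\bm{0&B}$ and replaces $\gamma$ by $-\gamma$ in $A_0$. None of the arguments concerning $A_0$, $P_0$ and $H$ used the sign of $\gamma$.

Beyond the threshold, a correction of finite rank restores convergence. Let $\tilde P$ equal $P_0$ on the modes with $\lambda_j>\gamma^2$ and $I$ on the finitely many others. Replace $k(t)C^*$ by $e^{At}\tilde Pe^{A^*t}C^*$. By Lemma~\ref{lma:inter}, this feedback is $e^{-\epsilon t}C^*$ on the former modes, and it is the corrected feedback of \cite{Aalto} on the latter. In the proof of Lemma~\ref{lma:cycle}, $x^o$ becomes the unweighted minimizer and $H$ becomes similar to $G_T^{1/2}\tilde PG_T^{1/2}$, where $G_T=\int_0^Te^{A^*t}C^*Ce^{At}dt$. Since $\tilde P+\tilde P^*$ is coercive, the spectrum lies in the open right half-plane for every $\epsilon$ and every exactly observable system.

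\section{The damped wave equation}\label{sec:wave}

Let $\Omega\subset\mathbb R^n$ be a bounded smooth domain, and consider
\begin{equation}\label{eq:wave}
\begin{cases}
\rho\,(u_{tt}+\epsilon u_t)=\nabla\cdot(a\nabla u)&\text{in }\Omega\times(0,T),\\
u=0&\text{on }\partial\Omega\times(0,T),
\end{cases}
\end{equation}
where $\rho,a\in L^\infty(\Omega)$ have positive lower bounds. This fits Section~\ref{sec:setup} with $\Us=L^2_\rho(\Omega)$ and $L=-\rho^{-1}\nabla\cdot a\nabla$. The equation in \cite{Aalto} is the case $\rho=a=1$. In that case, Weyl's law shows that \eqref{eq:density} holds for every $T$ if $n\ge2$ and the eigenvalue multiplicities are bounded.

We first make the threshold explicit.

\begin{thm}\label{thm:values}
Let $\epsilon>0$.
\begin{itemize}
\item[(i)] For $k=1$ we have $\tau_k=T/\pi$.
\item[(ii)] For $k(t)=e^{-\epsilon t}$ we have
\[
\frac1{1+\sqrt3}\le\frac{\epsilon\tau_k}{\sinh(\epsilon T/2)}\le\frac2\pi .
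\]
In particular, \eqref{eq:threshold} holds if $(1-4\lambda_1/\epsilon^2)\sinh^2(\epsilon T/2)$ is at most $\pi^2$, and it fails if this quantity is at least $30$.
\item[(iii)] For $k(t)=e^{-\epsilon|t-T/2|}$ we have $\tau_k\le2/\epsilon$, so \eqref{eq:threshold} always holds.
\end{itemize}
\end{thm}

\begin{proof}
We use the formula $\norm{R_\theta}^2=\theta^2+\norm{Z_\theta}^2$ and write $F(t)=\int_0^th(s)ds$. In cases (i) and (iii), $w$ is even. Then $d=0$, the minimum is attained at $\theta=0$, and $\tau_k$ is the norm of $h\mapsto F$ on $L^2_w(0,\ell)$. For $w=1$ this is the norm $2\ell/\pi$ of the Volterra operator. In case (iii), integration by parts gives
\[
\epsilon\int_0^\ell e^{-\epsilon t}F^2dt\le2\int_0^\ell e^{-\epsilon t}Fh\,dt,
\]
so $\norm F\le2\norm h/\epsilon$.

In case (ii), we may take $w_+(t)=\cosh\epsilon t$ and $d(t)=-\tanh\epsilon t$. Put $S=\sinh\epsilon\ell$ and use $\xi=S^{-1}\sinh\epsilon t\in(0,1)$ as a new variable. Then
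\[
\norm{Z_\theta h}^2=\frac S\epsilon\int_0^1\big(F+\epsilon\theta\xi F_\xi\big)^2d\xi,\qquad
\norm h^2=\frac\epsilon S\int_0^1F_\xi^2\,d\xi .
\]
With $(V_\alpha\phi)(\xi)=\int_0^\xi\phi(s)ds+\alpha\xi\phi(\xi)$ acting on $L^2(0,1)$, this gives the exact formula
\[
\epsilon^2\tau_k^2=\min_{\alpha\in\mathbb R}\big(\alpha^2+S^2\norm{V_\alpha}^2\big).
\]
The choice $\alpha=0$ yields the upper bound. Since $V_0$ is compact, $\norm{V_\alpha}\ge|\alpha|$. Testing with $\phi=1$ gives $\norm{V_\alpha}\ge|1+\alpha|/\sqrt3$. Hence $(1+\sqrt3)\norm{V_\alpha}\ge1$, which is the lower bound. The last assertion of (ii) follows because $4(1+\sqrt3)^2<30$.
\end{proof}

Thus the uncorrected method, $k=1$, converges when $\epsilon^2/4\le\lambda_1+\pi^2/T^2$. Its limit, the biased estimate described in \cite[Section~3.2]{Aalto}, is the least squares estimate with weight $e^{\epsilon t}$. The factor $e^{-\epsilon t}$ removes the weight, but its margin $\tau_k^{-2}$ beyond critical damping decays exponentially in $T$. The factor in (iii) gives convergence for every $\epsilon$, again to a weighted minimizer.

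The measurement operator in Theorem~\ref{thm:div} is nonlocal. The last result shows that restricting to local measurements does not improve \eqref{eq:threshold} if the medium is allowed to vary. Its proof uses the doubling of a symmetric matrix due to Gremban \cite{Gremban}, and the approximation of a network by a continuous medium in the spirit of Colin de Verdi\`ere \cite{CdV} and of Camar-Eddine and Seppecher \cite{CS}.

\begin{thm}\label{thm:local}
Let $\Omega\subset\mathbb R^3$ be a bounded smooth domain, and let $\lambda_*>0$ satisfy $\epsilon^2/4>\lambda_*+\tau_k^{-2}$. Then there are $\rho,a,b\in L^\infty(\Omega)$, all with positive lower bounds, such that $\lambda_1>\lambda_*$, the system \eqref{eq:wave} with output $b(x)u_t\in L^2_\rho(\Omega)$ is exactly observable, and the method diverges.
\end{thm}

\begin{proof}
Exact observability follows from the lower bound on $b$. Call a system \emph{unstable} if its operator $H$ has an eigenvalue with negative real part. In finite dimensions this property survives small perturbations of $L$ and $B$.

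\emph{Step 1: a network of masses and springs.} Choose $\eta>0$ so that $\lambda'=\lambda_*+\eta$ satisfies $\gamma^2-\lambda'>\tau_k^{-2}$. Lemma~\ref{lma:matrix} applies to the sequence $\lambda'-2^{-j}\eta$, $j\ge1$, because sets with a finite accumulation point are uniqueness sets. After an orthogonal change of basis, we obtain an unstable system on $\mathbb R^N$ in which $D=B^*B$ is diagonal and $L=\lambda'I+E$, where $E$ has Frobenius norm less than $\eta$.

Write $E=E_+-E_-$, taking positive and negative parts entrywise, and put
\[
\hat L=\lambda'I-\bm{E_-&E_+\\E_+&E_-},\qquad \hat D=\bm{D&0\\0&D}.
\]
On vectors of the form $(v,-v)$ this is the previous system, so it is unstable. On vectors $(v,v)$, the matrix $\hat L$ acts as $\lambda'I-E_+-E_-$. Since $E_++E_-$ has the same Frobenius norm as $E$, all eigenvalues of $\hat L$ exceed $\lambda_*$.

After a small perturbation, all off-diagonal entries of $\hat L$ are strictly negative. By the Perron--Frobenius theorem, its lowest eigenvalue $\hat\lambda$ then has an eigenvector $(v_i)$ with positive entries. Write a general vector as $(v_iu_i)$ and set $u_0=0$. The squared norm and the quadratic form of $\hat L$ become
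\begin{equation}\label{eq:network}
\sum_{i=1}^{2N}m_iu_i^2\qquad\text{and}\qquad\sum_{0\le i<j\le2N}\sigma_{ij}(u_i-u_j)^2 .
\end{equation}
Here $m_i=v_i^2$, $\sigma_{0j}=\hat\lambda v_j^2$, and $\sigma_{ij}=-\hat L_{ij}v_iv_j$ for $i\ge1$. All these numbers are positive.

\emph{Step 2: the springs.} Take balls $O_1,\dots,O_{2N}$ with disjoint closures in $\Omega$, and let $O_0$ be the exterior of $\Omega$. For $i<j$, join $O_i$ to $O_j$ by a Lipschitz tube $U_{ij}\subset\Omega\setminus\bigcup_m\overline{O_m}$ whose closure meets none of the other sets $\overline{O_m}$. In three dimensions the tubes can be given disjoint closures. Outside the balls, put $a=a_0+\sum a_{ij}\mathbf 1_{U_{ij}}$ with positive constants $a_0$ and $a_{ij}$. Define
\begin{equation}\label{eq:cap}
\mathcal E(u)=\min\Big\{\int_{\Omega\setminus\bigcup_iO_i}a|\nabla\phi|^2dx:\ \phi\in H_0^1(\Omega),\ \phi=u_i\text{ on }O_i,\ i\ge1\Big\}.
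\end{equation}
As $a_0\downarrow0$, this decreases to the infimum of $\sum a_{ij}\int_{U_{ij}}|\nabla\phi|^2dx$ over the same functions. A partition of unity shows that the infimum can be taken separately for each tube.

The infimum of $\int_{U_{ij}}|\nabla\phi|^2dx$ is a nonnegative quadratic form in $u$ that vanishes when $u_i=u_j$. It therefore equals $\beta_{ij}(u_i-u_j)^2$, and $\beta_{ij}>0$ by the trace and Poincar\'e inequalities on $U_{ij}$. Choose $a_{ij}=\sigma_{ij}/\beta_{ij}$, so that $\mathcal E$ tends to the second form in \eqref{eq:network}. Then fix $a_0$ so small that the network with masses $m_i$, stiffness $\mathcal E$ and measurement $\hat D^{1/2}$ is unstable and has lowest eigenvalue above $\lambda_*$. Denote its operator $H$ by $H_0$.

\emph{Step 3: the masses.} Let $0<h<1$. On $O_i$, $i\geq1$, put $a=1/h$, $\rho=m_i/|O_i|$ and $b^2=\hat D_{ii}$. Outside the balls, put $\rho=h$ and $b=1$. We let $h\to0$.

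A family $\phi_h\in H_0^1(\Omega)$ with bounded energy $\int_\Omega a|\nabla\phi_h|^2dx$ is bounded in $H_0^1(\Omega)$, so a subsequence converges in $L^2(\Omega)$. The limit equals a constant $u_i$ on each $O_i$, and the lower limit of the energies is at least $\mathcal E(u)$. The inner products in $L^2_\rho$ of two such sequences converge to $\sum m_iu_iu_i'$. Conversely, the minimizers in \eqref{eq:cap} are test functions with energy exactly $\mathcal E(u)$. By the min--max principle, the first $2N$ eigenvalues of $L$, counted with multiplicity, converge to those of the network, and the next one tends to infinity. Along a subsequence, the first $2N$ normalized eigenfunctions converge in $L^2(\Omega)$, and the values of the limits on the balls form an orthonormal eigenbasis of the network. In particular, $\lambda_1>\lambda_*$ for small $h$.

Let $\Pi$ be the orthogonal projection of $\Xs$ onto these $2N$ modes, and let $\Pi'=I-\Pi$. The matrix of $\Pi H\Pi$ in the eigenbasis $(e_i)$ depends continuously on the eigenvalues and on the numbers $\int_\Omega\rho b^2e_ie_j\,dx$. Hence it converges to $H_0$. The operators $C$, $P_0$, $A_0\Pi$ and $e^{A_0t}$, $|t|\le\ell$, are bounded uniformly in $h$. The operator $(P_0-I)\Pi'$ and the inverse of $A_0^*$ on the range of $\Pi'$ tend to zero in norm. It follows that
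\[
\Pi'G\Pi=\int_{-\ell}^\ell w(t)\,e^{A_0^*t}\Pi'C^*Ce^{A_0t}\Pi\,dt\longrightarrow0
\]
in norm. For $w\in C^1$ this is seen by integrating by parts, and the general case follows by uniform approximation of $w$. Since $P_0$ commutes with $\Pi$, we conclude that
\[
\norm{H-\big(H_0\oplus\Pi'G\Pi'\big)}\longrightarrow0 .
\]

Take a small circle in the open left half-plane that surrounds an eigenvalue of $H_0$ and misses its spectrum. As $\Pi'G\Pi'$ is self-adjoint and nonnegative, the resolvent of $H_0\oplus\Pi'G\Pi'$ is bounded on this circle uniformly in $h$. The Riesz projection of $H$ for the circle is therefore nonzero for small $h$ in the subsequence. Lemma~\ref{lma:cycle}(ii) completes the proof.
\end{proof}

Theorems~\ref{thm:div} and~\ref{thm:local} concern the worst case in a class of systems. A particular measurement may tolerate more dissipation, as $B=I$ does. For local measurements in a fixed homogeneous medium, and for operators $L$ that violate \eqref{eq:density}, we have proved only that \eqref{eq:threshold} is sufficient.

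\begin{thebibliography}{99}

\bibitem{Aalto} A.~Aalto, Output error minimizing back and forth nudging method for initial state recovery, \emph{Systems Control Lett.} 94 (2016), 111--117.

\bibitem{AB05} D.~Auroux and J.~Blum, Back and forth nudging algorithm for data assimilation problems, \emph{C. R. Math. Acad. Sci. Paris} 340 (2005), 873--878.

\bibitem{CS} M.~Camar-Eddine and P.~Seppecher, Closure of the set of diffusion functionals with respect to the Mosco-convergence, \emph{Math. Models Methods Appl. Sci.} 12 (2002), 1153--1176.

\bibitem{CEG} Y.~Censor, P.~P.~B.~Eggermont and D.~Gordon, Strong underrelaxation in Kaczmarz's method for inconsistent systems, \emph{Numer. Math.} 41 (1983), 83--92.

\bibitem{CdV} Y.~Colin de Verdi\`ere, Construction de laplaciens dont une partie finie du spectre est donn\'ee, \emph{Ann. Sci. \'Ecole Norm. Sup.} 20 (1987), 599--615.

\bibitem{FTV} A.~Farhat, E.~S.~Titi and C.~Victor, A critical note on back-and-forth data assimilation nudging algorithm, arXiv:2604.20058 (2026).

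\bibitem{Gremban} K.~D.~Gremban, \emph{Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems}, Ph.D. thesis, Carnegie Mellon University, 1996.

\bibitem{Haine} G.~Haine, Recovering the observable part of the initial data of an infinite-dimensional linear system with skew-adjoint generator, \emph{Math. Control Signals Systems} 26 (2014), 435--462.

\bibitem{Homan} A.~Homan, Multi-wave imaging in attenuating media, \emph{Inverse Probl. Imaging} 7 (2013), 1235--1250.

\bibitem{IRT} K.~Ito, K.~Ramdani and M.~Tucsnak, A time reversal based algorithm for solving initial data inverse problems, \emph{Discrete Contin. Dyn. Syst. Ser. S} 4 (2011), 641--652.

\bibitem{Levin} B.~Ya.~Levin, \emph{Lectures on Entire Functions}, Transl. Math. Monogr. 150, American Mathematical Society, 1996.

\bibitem{Palacios} B.~Palacios, Reconstruction for multi-wave imaging in attenuating media with large damping coefficient, \emph{Inverse Problems} 32 (2016), 125008.

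\bibitem{RTW} K.~Ramdani, M.~Tucsnak and G.~Weiss, Recovering the initial state of an infinite-dimensional system using observers, \emph{Automatica} 46 (2010), 1616--1625.

\bibitem{TW} S.-H.~Tso and P.~Y.~Wu, Matricial ranges of quadratic operators, \emph{Rocky Mountain J. Math.} 29 (1999), 1139--1152.

\end{thebibliography}

\end{document}
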